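\documentclass{article}
\usepackage[a4paper,margin=0.75in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{Lemma}{Lemma}
\newtheorem{Assum}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\poly}{\mathrm{poly}}

\title{The cost of an unknown baseline in the detection of point and collective anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Point and collective anomalies can be estimated by minimising a penalised likelihood in which all typical observations share one baseline parameter. Dynamic programming solves this problem when the baseline is known. When it is not, existing methods use a plug-in estimate or a local search. In this article, we determine the complexity of the joint minimisation. A grid search over a baseline of dimension $d$ comes within $\epsilon$ of the minimum in time $\epsilon^{-d/2}$, up to a polynomial factor. We prove that, under the Strong Exponential Time Hypothesis, no algorithm has a smaller exponent, either for an unknown mean ($d=1$) or for an unknown mean and variance ($d=2$). We also show that arbitrary accuracy can be reached in time $N^{O(\log N)}$, where $N$ is the length of the input, and that the Exponential Time Hypothesis excludes time $N^{o(\log N)}$. The lower bounds hold for bounded univariate series and the penalties used in practice. Without any complexity hypothesis, we show that the profile cost of $n$ observations can have $n^{\Omega(\log n)}$ isolated global minimisers.
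\end{abstract}

\noindent{\it Keywords:} Epidemic Changepoints, Dynamic Programming, Fine-Grained Complexity, Profile Likelihood.

\section{Introduction}\label{sec:Intro}

In an epidemic changepoint model, a series leaves its typical behaviour for a while and then returns to it. \citet{FEF} use this model to detect anomalous segments and isolated outliers together. They define an estimator as the minimiser of a penalised Gaussian likelihood, taken over the anomalies and over the mean and variance of the typical data. We call the latter parameters the baseline. Sharing one baseline between all typical stretches gives the model its statistical advantage over classical changepoint models. It also couples distant parts of the series, so that the recursion of \citet{Jackson} no longer applies. For this reason their algorithm, CAPA, fixes the baseline at a robust estimate and minimises over the anomalies alone.

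Much is known about computation when no unknown parameter is shared. The quadratic recursion can then be accelerated by pruning \citep{Killick,Maidstone,Runge}, and recent pruning rules cover the CAPA cost \citep{Papillon}. Less is known about an unknown baseline. For a closely related cost, \citet{ZhaoYau} profile out the segmentation and apply gradient descent to the baseline. They prove that the profile cost is piecewise differentiable, but reaching its global minimum requires a suitable starting point. \citet{Juodakis} estimate the baseline during the recursion. To our knowledge, it has remained open whether the joint minimiser can be computed in polynomial time, or indeed by any method much better than trying every baseline on a fine grid.

For a fixed baseline, the best segmentation is a shortest path, so the question is related to parametric shortest paths. With one parameter and linear edge weights, the shortest path in a graph on $n$ vertices changes at most $n^{O(\log n)}$ times \citep{Gusfield}. \citet{Nikolova} turn this bound into a quasi-polynomial algorithm for stochastic routing. Bounds for several parameters are given by \citet{GR}, by \citet{Barth}, and by Chillara, Gajjar and Raja \citep[see][]{Polyhedral}. Graphs with $n^{\Omega(\log n)}$ changes were constructed by \citet{Carstensen} and \citet{MS}, and planar ones by \citet{GR}. These examples limit algorithms which enumerate the changes, but do not show that minimisation is hard. They also choose every edge weight freely, whereas in our setting about $n^2/2$ weights are determined by only $n$ observations.

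Our main contribution is to show that grid search has the best possible exponent in the accuracy, under the Strong Exponential Time Hypothesis. The exponent is $1/2$ when only the baseline mean is unknown, and $1$ for the full cost of \citet{FEF}. These are also the exponents for minimising an arbitrary function with bounded second derivatives from its values alone \citep{NY}. Thus the explicit form of the likelihood brings no gain in the exponent. Our second contribution concerns arbitrary accuracy, for which we give matching quasi-polynomial upper and lower bounds. In particular, under the Exponential Time Hypothesis, no pruning rule can yield a worst-case polynomial time algorithm for the joint minimiser.

Section \ref{sec:Model} defines the costs and the computational problem. Section \ref{sec:Inference} gives two algorithms, and Section \ref{sec:Theory} gives the matching lower bounds. The propositions and theorems are proved in the appendix, and the lemmata in the supplementary material which follows the references.

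\section{A Modelling Framework for an Unknown Baseline}\label{sec:Model}

Let $x_1,\dots,x_n$ be real observations, no two consecutive ones being equal. A segmentation $\tau$ consists of $K$ disjoint intervals $I_1,\dots,I_K$ of length at least two, the collective anomalies, and a set $O$ of further indices, the point anomalies. The remaining indices are typical. The penalised cost of $\tau$ under the baseline $\theta=(\mu,\sigma)$ is
\begin{equation}\label{eq:cost}
\C(\tau,\theta)=\sum_{t\text{ typical}}\left[\log\sigma^2+\frac{(x_t-\mu)^2}{\sigma^2}\right]
+\sum_{t\in O}\left[1+\log\left(\gamma\sigma^2+(x_t-\mu)^2\right)+\beta'\right]
+\sum_{j=1}^{K}\left[c(I_j)+\beta\right].
\end{equation}
We assume $\beta,\beta'\geq1$ and, following \citet{FEF}, $\gamma\geq e^{-\beta'}$. Write $v(I)=|I|^{-1}\sum_{t\in I}(x_t-\bar x_I)^2$. We consider three models, in which $d$ is the number of unknown baseline parameters.
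\begin{center}
\begin{tabular}{clllc}
\hline
Model & Anomalies in & Segment cost $c(I)$ & Baseline & $d$\\
\hline
1 & mean & $|I|\,v(I)$ & $\mu\in\mathbb R$, $\sigma=1$ & 1\\
2 & mean and variance & $|I|(\log v(I)+1)$ & $\mu\in\mathbb R$, $\sigma=1$ & 1\\
3 & mean and variance & $|I|(\log v(I)+1)$ & $\mu\in\mathbb R$, $\sigma\geq1/2$ & 2\\
\hline
\end{tabular}
\end{center}
Model 3 is the criterion which CAPA approximates. It needs a lower bound on $\sigma$, since otherwise a segmentation with a single typical point has unbounded likelihood. Any positive bound can be made equal to $1/2$ by rescaling the data, and the bound is inactive in our hard instances.

Put $\C(\tau)=\min_\theta\C(\tau,\theta)$ and $\C^*=\min_\tau\C(\tau)$. The \emph{profile cost} is $\theta\mapsto\min_\tau\C(\tau,\theta)$. Let $x_{\max}=\max(1,|x_1|,\dots,|x_n|)$. No term of (\ref{eq:cost}) increases when $\mu$ is moved to the nearest point of $[-x_{\max},x_{\max}]$ and $\sigma$ is then capped at $2x_{\max}$. The minima are therefore attained on the compact set $\Theta$ of permitted baselines with $|\mu|\leq x_{\max}$ and $\sigma\leq2x_{\max}$.

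A segmentation is \emph{$\epsilon$-optimal} if $\C(\tau)\leq\C^*+\epsilon$. The computational problem is to find one, given rational $x_1,\dots,x_n,\beta,\beta',\gamma$ and $\epsilon\in(0,1]$. We write $N$ for the length of this input in binary, and count bit operations. Lower bounds for this problem also apply to exact minimisation.

\section{Inference with an Unknown Baseline}\label{sec:Inference}

For fixed $\theta$, the dynamic programme of \citet{FEF} minimises (\ref{eq:cost}) over $\tau$ with $O(n^2)$ arithmetic operations. Algorithm \ref{alg:grid} runs it on a grid.

\begin{algorithm}
\caption{Grid search over the baseline}\label{alg:grid}
\begin{algorithmic}[1]
\State Place a product grid of mesh at most $c_0\sqrt{\epsilon/n}/x_{\max}$ on $\Theta$, including its corners. \Comment{$c_0$ is a small constant}
\For{each grid point $\theta$}
\State Minimise $\C(\cdot,\theta)$ by dynamic programming, evaluating each term to within $\epsilon/(4n)$.
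\EndFor
\State \textbf{Output} the cheapest segmentation found.
\end{algorithmic}
\end{algorithm}

\begin{Proposition}\label{prop:grid}
In each model, Algorithm \ref{alg:grid} returns an $\epsilon$-optimal segmentation in time $\poly(N,x_{\max})\,\epsilon^{-d/2}$.
\end{Proposition}

This time can be exponential in $N$. For very small $\epsilon$ it is better to list candidate segmentations instead of candidate baselines. We do so by the doubling argument of \citet{Gusfield}, after replacing the logarithms in (\ref{eq:cost}) by polynomials.

\begin{Proposition}\label{prop:qp}
In each model, an $\epsilon$-optimal segmentation can be found in time $N^{O(\log n)}$.
\end{Proposition}

\section{Theory for Joint Minimisation}\label{sec:Theory}

Our lower bounds on time use the two hypotheses of \citet{IP} on the satisfiability of Boolean formulae in conjunctive normal form with $\nu$ variables.

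\begin{Assum}[Strong Exponential Time Hypothesis]\label{ass:SETH}
For each $\zeta>0$ there is a $w$ such that $w$-SAT cannot be solved in time $O(2^{(1-\zeta)\nu})$.
\end{Assum}

\begin{Assum}[Exponential Time Hypothesis]\label{ass:ETH}
For some $\zeta>0$, $3$-SAT cannot be solved in time $O(2^{\zeta\nu})$.
\end{Assum}

We call the penalties \emph{standard} if $\beta$, $\beta'$ and $\gamma$ depend only on $n$, can be computed in time $O(n)$, and satisfy $100\leq\beta,\beta'\leq\log(n)^2$ for large $n$. Throughout this section, we fix one of the three models and any standard penalties.

\subsection{Optimality of Grid Search}

\begin{Thm}\label{thm:SETH}
Suppose that Assumption \ref{ass:SETH} holds, and let $\alpha>0$ and $\zeta\in(0,1)$. Then no algorithm finds an $\epsilon$-optimal segmentation in time
\[
O\left(N^{\alpha}\,\epsilon^{-(1-\zeta)d/2}\right).
\]
This remains true for inputs with $x_{\max}\leq11$ and $\epsilon\geq n^{-C}$, for a constant $C=C(\alpha,\zeta)$.
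\end{Thm}

Hence the exponent in Proposition \ref{prop:grid} cannot be lowered, however large a polynomial factor is paid in exchange.

The proof has two steps. First, we encode a truth assignment in the digits of the baseline. A lattice path reads each digit many times, and a variance inequality forces all readings of a digit to agree. The encoding wastes only an arbitrarily small fraction of the available digits, in both coordinates of the baseline, which is what makes the exponent sharp. Secondly, we construct a time series whose nearly optimal segmentations are such lattice paths.

\subsection{Minimisation to Arbitrary Accuracy}

\begin{Thm}\label{thm:ETH}
Suppose that Assumption \ref{ass:ETH} holds. Then no algorithm finds an $\epsilon$-optimal segmentation in time $N^{o(\log N)}$. This remains true when $x_{\max}\leq11$ and both $\epsilon$ and each observation have $O(\log(n)^2)$ bits.
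\end{Thm}

This matches Proposition \ref{prop:qp}. Under Assumption \ref{ass:ETH}, the problem is therefore neither solvable in polynomial time nor NP-hard, since NP-hardness would give a quasi-polynomial algorithm for $3$-SAT. The construction also has an unconditional consequence for the function on which a local search operates.

\begin{Thm}\label{thm:modes}
In Models 1 and 2 there is a constant $c>0$ such that, for infinitely many $n$, some series in $[-11,11]^n$ has a profile cost whose set of global minimisers is finite and has at least $n^{c\log n}$ elements.
\end{Thm}

\subsection{Penalties and Scope}

Rational roundings of the CAPA defaults, $\beta=4\log(n)$ and $\beta'=3\log(n)$, are standard. The hard series do not depend on the choice of standard penalties, and their nearly optimal segmentations contain no point anomalies. All our results also hold, with the same proofs, if $O=\emptyset$ is imposed.

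The theorems are asymptotic and concern the worst case. They do not conflict with the consistency of the plug-in approach under a correctly specified model. They also leave open the best polynomial dependence on $n$ at a fixed tolerance.

\section{Appendix: Proofs}

\subsection{Proof of Proposition \ref{prop:grid}}

We use the following observation, a version of which underlies Proposition 3 of \citet{FEF}.

\begin{Lemma}\label{lem:inlier}
If $\C(\tau,\theta)<\C^*+1$, then $|x_t-\mu|>\sigma$ for every $t\in O$.
\end{Lemma}

Let $(\tau^*,\theta^*)$ be a global minimiser with $\theta^*\in\Theta$. By Lemma \ref{lem:inlier}, for $\theta\in\Theta$ within distance $1/4$ of $\theta^*$, every point anomaly has $|x_t-\mu|\geq1/4$. The second derivatives of $\C(\tau^*,\cdot)$ are therefore $O(nx_{\max}^2)$ there. Its derivative in $\mu$ vanishes at $\theta^*$. In Model 3, either its derivative in $\sigma$ also vanishes, or $\sigma^*=1/2$ is a grid value. For small $c_0$, Taylor's theorem gives a grid point with $\C(\tau^*,\theta)\leq\C^*+\epsilon/2$. Rounding changes the cost of each segmentation by at most $\epsilon/4$, so the output is $\epsilon$-optimal. The grid needs $O((x_{\max}^2\sqrt{n/\epsilon})^d)$ points. \hfill$\square$

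\subsection{Proof of Proposition \ref{prop:qp}}

We use the following result \citep[Chapter 13]{BPR}. Given polynomials with rational coefficients in a fixed number of variables, all their realised sign vectors can be listed in time polynomial in their number, degrees and bit sizes.

On $\Theta$, the quantities $\sigma^2$ and $\gamma\sigma^2+(x_t-\mu)^2$ lie in $[2^{-j_0},2^{j_0}]$ for some integer $j_0=O(N)$. Let $b=\lceil\log_2(8n/\epsilon)\rceil$. For each integer $j$ with $|j|\leq j_0$, choose a rational $l_j\in[j\log2,\,j\log2+2^{-b}]$ and put
\[
P_j(y)=l_j+\sum_{i=1}^{2b+1}\frac{(-1)^{i+1}}{i}(2^{-j}y-1)^i.
\]
Taylor polynomials of odd degree lie above the logarithm, so $P_j(y)\geq\log y$ for all $y>0$. Moreover, $P_j(y)\leq\log y+2^{1-b}$ on $[2^{j-1},2^j]$.

Form a directed multigraph on $\{0,\dots,n\}$. For each $t$ and $j$, add two edges from $t-1$ to $t$. Their weights are the typical and point anomaly costs of $x_t$, with $\log$ replaced by $P_j$. For each possible collective anomaly $(s,e]$, add an edge from $s$ to $e$ whose weight is its penalised cost, rounded up to a rational by at most $2^{1-b}$. Every path from $0$ to $n$ defines a segmentation and weighs at least its cost. For each $\theta\in\Theta$, the least weight exceeds the profile cost by at most $\epsilon/4$. Multiplied by $\sigma^2$, the weight of any path is a polynomial in $\theta$ of degree and bit size $\poly(N)$.

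A \emph{table} assigns a path from $s$ to $e$ to each pair $s\leq e$, the path being empty if $s=e$. We construct lists $\mathcal T_l$ such that, for every $\theta\in\Theta$, some table in $\mathcal T_l$ has each entry no heavier than any path with the same ends and at most $2^l$ edges. For $\mathcal T_0$, list the sign vectors of the differences between parallel edges, and for each vector select the lightest edges. Given a table in $\mathcal T_l$, consider for each $s\leq e$ the concatenations of its entries $(s,t)$ and $(t,e)$. List the sign vectors of all differences between these concatenations. For each vector, put the table of lightest concatenations into $\mathcal T_{l+1}$. The required property follows by induction, and $|\mathcal T_{l+1}|\leq\poly(N)|\mathcal T_l|$.

For $l=\lceil\log_2n\rceil$, the $(0,n)$ entries form a list of $N^{O(\log n)}$ paths which contains a lightest path for every $\theta$. Compute the minimum weight of each over $\Theta$ to within $\epsilon/4$, by bisection and sign determination. The best path defines an $\epsilon$-optimal segmentation. \hfill$\square$

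\subsection{Proof of Theorem \ref{thm:SETH}}

From now on, a \emph{path} of length $M$ is a sequence $r=(r_0,\dots,r_M)$ with $r_0=0$ and $r_t-r_{t-1}\in\{0,1\}$. Its steps are called flat and upward respectively. A \emph{lattice problem} of dimension $d$ is a pair of functions
\[
A(r)=\sum_{t=1}^Ma_t(r_{t-1},r_t)\in\mathbb R,\qquad Z(r)=\sum_{t=1}^Mz_t(r_t)\in\mathbb R^d.
\]
Functions of the form of $A$ are called \emph{additive}. A polynomial $\Phi$ on $\mathbb R^d$ is \emph{$\eta$-admissible} if every monomial of $\Phi(y)-\|y\|_2^2$ has some degree $a\geq3$ and a coefficient of modulus at most $4^a\eta^{a-2}$.

The first of our two propositions encodes a formula in a lattice problem.

\begin{Proposition}\label{prop:encode}
Let $d\in\{1,2\}$, $q\geq1$, $p\geq2$, and let $k\geq2$ be even. Let $\varphi$ be a formula with $kq$ variables and $J\geq1$ clauses, and put $B=2^q-1$. There are integers $\Lambda\leq6Jk(2p+1)^k$ and $M$, depending only on $k,q,p,J$, with $B\Lambda\leq T:=2M\leq2B\Lambda$, for which the following holds. Put
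\[
R=800B\Lambda^3,\qquad g=\frac{R^{-2k/d}}{4\Lambda}.
\]
For each $0<\eta\leq T^{-80}$ and each $\eta$-admissible $\Phi$ of degree at most $p$, there is a lattice problem of length $M$ with $|a_t|\leq4$, $\|z_t\|_\infty\leq1$ and $\|Z\|_\infty\leq1$, such that $H=A-\Phi(Z)$ satisfies:
\begin{enumerate}
\item[(a)] $H\geq0$, and a satisfying assignment of $\varphi$ can be read from any path with $H<g$;
\item[(b)] each satisfying assignment gives a path with $H=0$, and these paths have distinct values of $Z$.
\end{enumerate}
The weights are affine functions of the coefficients of $\Phi$, with rational coefficients computable in time $\poly(T,k^p)$.
\end{Proposition}

\textbf{Proof of Proposition \ref{prop:encode}:} We describe the steps of a path by a word. It contains \emph{blocks} $i^+$ and $i^-$ of \emph{level} $i\in\{1,\dots,k\}$, and \emph{checks} $(c,i)$, where $c$ is a clause. Let $W_0$ be empty and set
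\[
W_j=W_{j-1}\,(j^+W_{j-1})^p\,(j^-W_{j-1})^p.
\]
This recursion is modelled on the constructions of \citet{Carstensen} and \citet{MS}. The \emph{net count} of level $i$ in a word is its number of symbols $i^+$ less its number of symbols $i^-$. By induction, $W_j$ has $(2p+1)^j-1$ symbols and all its net counts are zero. Also, every vector in $\{0,\dots,p\}^j$ is the vector of net counts of some prefix of $W_j$.

For $c=1,\dots,J$ in turn, and within this for $i=1,\dots,k$, write down the five \emph{outer} symbols
\[
i^+\;\;i^+\;\;(c,i)\;\;i^-\;\;i^-.
\]
Insert a copy of $W_k$ at the start and after every outer symbol. Let $\Lambda$ be the length of the result, so that $\max(k,p)\leq\Lambda\leq6Jk(2p+1)^k$. Since $W_l$ begins and ends with $W_j$ for $j\leq l$, each block of level $i$ is immediately preceded and followed by a copy of $W_j$, for every $j<i$.

Allocate $B$ consecutive steps to each block and one to each check. The total number $M$ of steps lies in $[B\Lambda/2,B\Lambda]$. A step \emph{counts} if it is upward in a block $i^+$ or flat in a block $i^-$. The \emph{value} $b_\alpha\in\{0,\dots,B\}$ of a block $\alpha$ is the number of its steps which count. The \emph{register} $\rho_t$ is $r_t$ less the number of steps up to time $t$ allocated to negative blocks. Thus $\rho_0=0$, $|\rho_t|\leq B\Lambda$, and a block $i^\pm$ changes the register by $\pm b_\alpha$.

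Let $\bar b_i$ be the average value of the blocks of level $i$, and let $w_i$ be their largest value less their smallest. Put
\[
s_i=R^{-\lceil i/d\rceil},\qquad\omega_j=\max_{i\leq j}w_i,\qquad\Omega=\sum_{i=1}^ks_i^2w_i^2.
\]
The $w_i$ are non-negative integers, the $s_i$ are non-increasing, and $\sum_{j\geq i}s_j^2\leq3s_i^2$. Hence
\begin{equation}\label{eq:omega}
s_j^2\omega_j\leq\Omega\quad\text{for each }j,\qquad\sum_js_j^2\omega_j\leq3\Omega.
\end{equation}
Define the $l$th coordinate of $Z$ by
\[
Z_l=\sum_{i\equiv l\ (\mathrm{mod}\ d)}s_i\bar b_i.
\]
Each block value is a difference of two registers, and each time is an end of at most two blocks. So $Z$ has the required form, with $\|z_t\|_\infty\leq2B\Lambda/R\leq1$ and $\|Z\|_\infty\leq2B/R\leq1$.

The next lemma approximates products of the $\bar b_i$ by additive functions. Its key feature is that the error involves only levels up to the \emph{second} largest index in the product.

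\begin{Lemma}\label{lem:monomial}
Let $2\leq a\leq p$ and $i_1\leq\dots\leq i_a$. There is an explicit rational linear combination $X$ of $\rho_1^a,\dots,\rho_M^a$, whose coefficients have moduli summing to at most $2$, such that on every path
\[
\left|X-\bar b_{i_1}\cdots\bar b_{i_a}\right|\leq4\Lambda(2B\Lambda)^{a-1}\,\omega_{i_{a-1}}.
\]
\end{Lemma}

For a block $\alpha$, let $Q_\alpha$ be the sum of $2u-1$ over those $u\leq B$ for which its $u$th step counts. This is additive. It satisfies $Q_\alpha\geq b_\alpha^2$, with equality when the steps which count come first. Let $\bar Q_i$ be its average over the blocks of level $i$. The two extreme blocks contribute at least $w_i^2/2$ to the sum of squared deviations from $\bar b_i$, so
\begin{equation}\label{eq:jensen}
\bar Q_i-\bar b_i^2\geq\frac{w_i^2}{2\Lambda}.
\end{equation}

Expand $\Phi(Z)$ as a polynomial in $\bar b_1,\dots,\bar b_k$. Replace each monomial $\bar b_i^2$ by $\bar Q_i$, and each other monomial by the function $X$ of Lemma \ref{lem:monomial}. Call the resulting additive function $A_0$. We bound the three contributions to $A_0-\Phi(Z)$.

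\emph{Squares.} By (\ref{eq:jensen}), these contribute at least $\Omega/(2\Lambda)$.

\emph{Other terms of degree two.} These are $2s_is_j\bar b_i\bar b_j$ with $j<i$ and $i\equiv j\pmod d$. For fixed $j$, the corresponding $s_i$ sum to at most $2s_j/R$. By Lemma \ref{lem:monomial} and (\ref{eq:omega}), the total error is at most
\[
\frac{32B\Lambda^2}{R}\sum_js_j^2\omega_j\leq\frac{96B\Lambda^2}{R}\,\Omega\leq\frac{\Omega}{8\Lambda}.
\]

\emph{Terms of degree $a\geq3$.} There are at most $(a+1)k^a$ products, each with a coefficient of modulus at most $4^a\eta^{a-2}s_{i_{a-1}}^2$. Since $k\leq\Lambda\leq B\Lambda\leq T$, the total error is at most
\[
\Omega\sum_{a\geq3}(a+1)(4k)^a\eta^{a-2}\,4\Lambda(2B\Lambda)^{a-1}\leq\Omega\sum_{a\geq3}\eta^{a-2}(32T^2)^a\leq\frac{\Omega}{8\Lambda}.
\]
Together these give
\begin{equation}\label{eq:gap}
A_0-\Phi(Z)\geq\frac{\Omega}{4\Lambda}.
\end{equation}
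The right side is at least $g$ unless every $w_i$ is zero. The left side is zero if every $w_i$ is zero and, in each block, the steps which count come first.

It remains to enforce the clauses. Split the variables into $k$ groups of size $q$, and identify $\{0,\dots,B\}$ with the assignments to a group. We count two kinds of \emph{violation}:
\begin{enumerate}
\item an upward step at the check $(c,i)$, unless the preceding register equals $c-1+2b$ for an assignment $b$ to group $i$ which makes a literal of clause $c$ true;
\item a register different from $c$ just after the last outer symbol of clause $c$.
\end{enumerate}
Let $A$ be $A_0$ plus $g$ times the number of violations. This is additive, and $H\geq0$ by (\ref{eq:gap}).

If $H<g$, then all blocks of level $i$ have a common value $b_i$, and there are no violations. The register rises from $c-1$ to $c$ during clause $c$, while the blocks there have no net effect. So some check $(c,i)$ has an upward step. Just before the first such step the register is $c-1+2b_i$, and hence $b_i$ satisfies clause $c$. This proves (a).

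Conversely, let $(b_1,\dots,b_k)$ satisfy $\varphi$. In each block of level $i$, let exactly the first $b_i$ steps count. For each clause, step upward at exactly one check whose group satisfies it. Then $H=0$. The $b_i$ are the base $R$ digits of the coordinates of $Z$, which proves (b).

Finally, consider a single weight $a_t$. The squares contribute at most $2B/R^2$ to its modulus, and the other terms of degree two at most $2(B\Lambda)^2(\sum_is_i)^2$. The higher terms contribute at most $\sum_{a\geq3}\eta^{a-2}(32T^2)^a$, and the violations at most $g$. Each of these four bounds is at most one. The running time follows from the explicit description. \hfill$\square$

\medskip
The second proposition realises a lattice problem as a time series. Define
\begin{equation}\label{eq:Phi}
\Phi_\eta(y)=\begin{cases}
y_1^2&d=1,\\
\eta^{-2}\left[\sqrt2\eta y_2-\log\left(1+\sqrt2\eta y_2-\eta^2y_1^2\right)\right]&d=2.
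\end{cases}
\end{equation}

\begin{Proposition}\label{prop:embed}
Fix a model. Take a lattice problem of the same dimension and of length $M$, with $|a_t|\leq4$ and $\|z_t\|_\infty\leq1$. Suppose that $T=2M$ exceeds an absolute constant and that $0<\eta\leq T^{-80}$. Then there are a series in $[-11,11]^n$ with $n=\Theta(T^{17})$, and explicit distinct segmentations $\tau_r$ indexed by the paths, such that for all $100\leq\beta\leq T$ and $\beta'\geq100$:
\begin{enumerate}
\item[(a)] every $T^{-31}$-optimal segmentation is one of the $\tau_r$;
\item[(b)] $\C(\tau_r)=C_0+\lambda\left[A(r)-\Phi_\eta(Z(r))\right]$, where $C_0$ and $\lambda\geq\eta^2$ do not depend on $r$;
\item[(c)] the optimal baseline mean for $\tau_r$ is unique, and is a fixed non-zero multiple of $Z_1(r)$.
\end{enumerate}
Let $0<\epsilon\leq T^{-31}$. From $O(\log(1/\epsilon))$ bits of $\eta$ and of each weight, one can compute in time $\poly(T,\log(1/\epsilon))$ a rational series, with $O(\log(1/\epsilon))$ bits per observation, for which (a) holds and (b) holds up to an error of $\epsilon/2$.
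\end{Proposition}

\textbf{Proof of Proposition \ref{prop:embed}:} Here and in Lemmata \ref{lem:force} and \ref{lem:tune}, $T$ is large and all implied constants are absolute. Put
\[
h=1+T^{-2},\qquad\Delta=T^{-5},\qquad L=T^{16},\qquad\delta=T^{-30}.
\]
The series is a sequence of \emph{pairs}, each made of a \emph{low} point followed by a \emph{high} point. A \emph{plateau} of height $m$ consists of $L$ copies of the pair $(m-1,m+1)$. For $1\leq t\leq T+1$, let $\Pi_t$ be a plateau of height $m_t=h+(-1)^t\Delta$.

For $0\leq t\leq T$, the \emph{gate} $G_t$ consists of $t+1$ pairs close to $(0,2h)$. Label its low points $0,\dots,t$, from left to right if $t$ is odd and from right to left if $t$ is even. The low point labelled $j$ has value $\xi_{t,j}$. The high point between the labels $j$ and $j+1$ has value $2h+u_{t,j}$, and the last high point has value $2h$. The series is
\[
G_0,\ \Pi_1,\ G_1,\ \Pi_2,\ \dots,\ G_T,\ \Pi_{T+1},
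\]
followed by $4T$ plateaus whose heights repeat the pattern $10,0,-10,0$. Its length is $\Theta(T^{17})$.

A segmentation is \emph{canonical} if it has the following form. Its typical points are the plateaus of height zero and one low point in each gate. Each plateau of height $\pm10$ is a collective anomaly. The remaining points form $T+1$ collective anomalies, the $t$th of which contains $\Pi_t$.

\begin{Lemma}\label{lem:force}
Suppose that all $|\xi_{t,j}|$ and $|u_{t,j}|$ are at most $\Delta/2$, that $100\leq\beta\leq T$, and that $\beta'\geq100$. Then every $T^{-3}$-optimal segmentation is canonical.
\end{Lemma}

A canonical segmentation is determined by the labels $\mathbf j=(j_0,\dots,j_T)$ of its typical gate points, where $0\leq j_t\leq t$. Write $c_t(j_{t-1},j_t)$ for the segment cost of the anomaly containing $\Pi_t$, where $c_{T+1}$ does not depend on its second argument. For any arrays $c$ of this shape, put $c[\mathbf j]=\sum_{t=1}^{T+1}c_t(j_{t-1},j_t)$ and
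\[
F_{t,j}(c)=c_t(j,j+1)-c_t(j,j)+c_{t+1}(j+1,j+1)-c_{t+1}(j,j+1),\qquad0\leq j<t\leq T.
\]
The next two lemmata show that the high points can set these differences at will, and that doing so determines the cost of every path. The use of curvature to exclude unwanted transitions resembles the linking gadget of \citet{GR}.

\begin{Lemma}\label{lem:tune}
Let $\xi_{t,j}$ and $f_{t,j}$ be given, all of modulus at most $T^{-14}$. There are $u_{t,j}=O(T^{-9})$ for which the segment costs satisfy $F_{t,j}(c)=f_{t,j}$ for all $t,j$, and
\begin{equation}\label{eq:monge}
c_t(i,j+1)+c_t(i+1,j)-c_t(i,j)-c_t(i+1,j+1)\geq\tfrac12T^{-26}
\end{equation}
for all $t\leq T$ and all indices in range. The $u_{t,j}$ can be computed to $b$ bits in time $\poly(T,b)$, from $O(b+\log T)$ bits of the given numbers.
\end{Lemma}

\begin{Lemma}\label{lem:flux}
For any arrays $c$ and any path $\mathbf j$ of length $T$,
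\[
c[\mathbf j]-c[\mathbf 0]=\sum_{t=1}^T\sum_{j<j_t}F_{t,j}(c).
\]
If $c$ satisfies (\ref{eq:monge}) and the label sequence $\mathbf j$ is not a path, then the left side exceeds the right by at least $T^{-26}/2$.
\end{Lemma}

Every canonical segmentation has $n_0=4TL+T+1$ typical points. Put $V=4TL+T\delta^2$. When $d=1$, set the second coordinate $z_{t,2}$ of $z_t$ to zero, and in all cases set $z_t(j)=0$ for $j>t$. We use two gates for each step of the lattice problem, so as to control both the sum and the sum of squares of the typical points. Set $\xi_{0,0}=0$. For $1\leq t\leq M$, let $\xi_{2t-1,j}$ and $\xi_{2t,j}$ be the larger and the smaller of the two numbers whose
\[
\text{sum is}\quad\sqrt{n_0V}\,\eta\,z_{t,1}(j)\qquad\text{and whose sum of squares is}\quad2\delta^2+\sqrt2\,V\eta\,z_{t,2}(j).
\]
Since $n_0\eta=O(T^{-63})=o(\delta^2)$, these numbers are real and equal $\pm\delta(1+o(1))$.

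Let $\lambda=V\eta^2$ if $d=1$ and $\lambda=n_0\eta^2$ if $d=2$. For $1\leq t\leq M$, define
\[
y_{2t-1}(i,j)=\lambda a_t(i,j)-\sqrt2\,n_0\eta\,z_{t,2}(j)\quad\text{for }i<t,\ j\in\{i,i+1\},\qquad y_{2t}(i,i+1)=\delta,
\]
and let all other entries of $y_1,\dots,y_{T+1}$ be zero. The entries with odd index are $O(T^{-63})$, and $|F_{t,j}(y)|\leq4\delta$. Choose the $u_{t,j}$ by Lemma \ref{lem:tune} so that $F_{t,j}(c)=F_{t,j}(y)$. For a path $r$ of length $M$, let $\tau_r$ be the canonical segmentation with $j_{2t-1}=j_{2t}=r_t$.

The residual sum of squares of the typical points of a canonical segmentation is
\[
U=4TL+\sum_t\xi_{t,j_t}^2-\frac1{n_0}\Big(\sum_t\xi_{t,j_t}\Big)^2=4TL+O(T\delta^2).
\]
Up to a constant, the cost of the segmentation is $c[\mathbf j]+U$ if $d=1$, and $c[\mathbf j]+n_0\log U$ if $d=2$. In the latter case the fitted variance $U/n_0$ is close to one, so the bound on $\sigma$ is inactive. In both cases the second term varies by $O(T\delta^2)$.

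If $\mathbf j$ is not a path, Lemma \ref{lem:flux} gives $c[\mathbf j]-c[\mathbf 0]\geq T^{-26}/2-4T^2\delta\geq\delta$. If $\mathbf j$ is a path, the lemma gives $c[\mathbf j]-c[\mathbf 0]=y[\mathbf j]-y[\mathbf 0]$. This is at least $\delta-O(T^{-62})$ when some even-numbered step is upward. Thus every canonical segmentation other than the $\tau_r$ costs at least $\C^*+\delta/2$. Together with Lemma \ref{lem:force}, this proves (a).

For $\tau_r$, we have
\[
U=V\left(1+\sqrt2\eta Z_2-\eta^2Z_1^2\right),\qquad y[\mathbf j]=\lambda A(r)-\sqrt2\,n_0\eta Z_2.
\]
Substitution gives (b). The typical points have mean $\sqrt{V/n_0}\,\eta Z_1(r)$, which gives (c).

Finally, the plateau values are rational with $O(\log T)$ bits. Use Lemma \ref{lem:tune} to compute the gate values to within $\epsilon T^{-3}$. Lemma \ref{lem:force} still applies to the rounded series. There are $O(T^2)$ gate values, and the cost of a canonical segmentation has derivative $O(1)$ in each. Each such cost therefore changes by at most $\epsilon/2$. Since $\delta/2-\epsilon>T^{-31}$, statement (a) is preserved. \hfill$\square$

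\medskip
\textbf{Combining the propositions.} If $d=1$, let $\Phi=\Phi_\eta$. If $d=2$, let $\Phi$ be the Taylor polynomial of $\Phi_\eta$ of degree $p$. The function $\sqrt2w_2-\log(1+\sqrt2w_2-w_1^2)$ has leading terms $w_1^2+w_2^2$. It is holomorphic, with modulus less than one, for $|w_1|,|w_2|\leq1/4$. Cauchy's estimates show that $\Phi$ is $\eta$-admissible and that, for $\|y\|_\infty\leq1$,
\[
|\Phi_\eta(y)-\Phi(y)|\leq\sum_{a>p}(a+1)4^a\eta^{a-2}\leq128(8\eta)^{p-1}.
\]
Suppose that $p$ and $\eta\leq T^{-80}$ are chosen so that
\begin{equation}\label{eq:trunc}
128(8\eta)^{p-1}\leq g/8.
\end{equation}
Apply Proposition \ref{prop:encode} to $\varphi$, and then Proposition \ref{prop:embed} with $\epsilon=\eta^2g/4$. Standard penalties meet the conditions of the latter for large $T$, because $\log n=O(\log T)$.

Any $\epsilon$-optimal segmentation of the rational series is some $\tau_r$. The path $r$ minimises $A-\Phi_\eta(Z)$ to within $2\epsilon/\lambda\leq g/2$, and so it minimises $H$ to within $3g/4$. If $\varphi$ is satisfiable, then $\min H=0$, and $r$ yields a satisfying assignment. We can therefore decide $\varphi$ by finding one $\epsilon$-optimal segmentation and testing the assignment read from it.

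\medskip
\textbf{Proof of Theorem \ref{thm:SETH}:} Suppose that such an algorithm exists. Fix a large even $k$, and let $\varphi$ be a $w$-SAT instance with $\nu$ variables and no repeated clause. Put $q=\lceil\nu/k\rceil$, adding unused variables if needed, and take $p=k+1$ and $\eta=T^{-80}$. Since $R\leq800T^3$, we have $g\geq T^{-8k}$ for large $\nu$. Hence (\ref{eq:trunc}) holds and $\epsilon\geq n^{-O(k)}$.

Let $\poly(\nu)$ denote factors which may depend on $k$, $w$ and $\alpha$. We have $\Lambda=\poly(\nu)$, so both $T$ and $R$ are at most $B\,\poly(\nu)$. It follows that
\[
N\leq B^{17}\poly(\nu),\qquad1/\epsilon\leq B^{2k/d+160}\poly(\nu).
\]
The series is built in time $B^{C_1}\poly(\nu)$ for an absolute constant $C_1$. As $B\leq2^{\nu/k+1}$, we decide $\varphi$ in time
\[
B^{(1-\zeta)k+17\alpha+160+C_1}\poly(\nu)\leq2^{(1-\zeta+(17\alpha+160+C_1)/k)\nu}\poly(\nu).
\]
For $k$ large in terms of $\alpha$ and $\zeta$, this is $O(2^{(1-\zeta/2)\nu})$ for every $w$. This contradicts Assumption \ref{ass:SETH}. \hfill$\square$

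\subsection{Proof of Theorem \ref{thm:ETH}}

Let $\varphi$ be a $3$-SAT instance with $\nu$ variables and $O(\nu^3)$ clauses. Use the same reduction with $k=q=2\lceil\sqrt\nu\rceil$, $p=2$ and $\eta=gT^{-80}$, so that (\ref{eq:trunc}) holds. Now $T$ and $n$ are $2^{\Theta(\sqrt\nu)}$, and $\log(1/\epsilon)=O(k\log R)=O(\nu)=O(\log(n)^2)$. Both $N$ and the time of the reduction are $2^{O(\sqrt\nu)}$. An algorithm with running time $N^{o(\log N)}$ would therefore decide $\varphi$ in time $2^{o(\nu)}$, contrary to Assumption \ref{ass:ETH}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:modes}}

Take $k=q$ even, $p=2$ and $\eta=T^{-80}$. Let $\varphi$ have a single clause, consisting of a variable and its negation. Use the unrounded series of Proposition \ref{prop:embed}, for which $n=2^{\Theta(k)}$. Since $d=1$, we have $\Phi=\Phi_\eta$. The $2^{k^2}$ assignments thus give globally optimal segmentations with distinct values of $Z$, and hence with distinct baseline means. Each of these means minimises the profile cost. Conversely, every minimiser of the profile cost is the unique optimal mean for some $\tau_r$, so there are finitely many. \hfill$\square$

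\begin{thebibliography}{99}

\bibitem[arXiv:2612.23316(2026)]{Polyhedral}
arXiv:2612.23316 (2026). Polyhedral structures for parametric linear programs.

\bibitem[arXiv:2612.34762(2026)]{Papillon}
arXiv:2612.34762 (2026). Papillon: pruning dynamic programming for univariate changepoint detection by comparing means.

\bibitem[Barth et~al.(2022)]{Barth}
Barth, F., S. Funke, and C. Proissl (2022). An upper bound on the number of extreme shortest paths in arbitrary dimensions. In \emph{European Symposium on Algorithms}.

\bibitem[Basu et~al.(2006)]{BPR}
Basu, S., R. Pollack, and M.-F. Roy (2006). \emph{Algorithms in Real Algebraic Geometry} (2nd ed.). Springer.

\bibitem[Ben-Or and Cleve(1992)]{BenOr}
Ben-Or, M. and R. Cleve (1992). Computing algebraic formulas using a constant number of registers. \emph{SIAM Journal on Computing} 21, 54--58.

\bibitem[Carstensen(1983)]{Carstensen}
Carstensen, P. J. (1983). \emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}. PhD thesis, University of Michigan.

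\bibitem[Fisch et~al.(2018)]{FEF}
Fisch, A. T. M., I. A. Eckley, and P. Fearnhead (2018). A linear time method for the detection of point and collective anomalies. arXiv:1806.01947.

\bibitem[Gajjar and Radhakrishnan(2019)]{GR}
Gajjar, K. and J. Radhakrishnan (2019). Parametric shortest paths in planar graphs. In \emph{Foundations of Computer Science}. arXiv:1811.05115.

\bibitem[Gusfield(1980)]{Gusfield}
Gusfield, D. (1980). \emph{Sensitivity Analysis for Combinatorial Optimization}. PhD thesis, University of California, Berkeley.

\bibitem[Impagliazzo and Paturi(2001)]{IP}
Impagliazzo, R. and R. Paturi (2001). On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences} 62, 367--375.

\bibitem[Jackson et~al.(2005)]{Jackson}
Jackson, B., J. D. Scargle, et al. (2005). An algorithm for optimal partitioning of data on an interval. \emph{IEEE Signal Processing Letters} 12, 105--108.

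\bibitem[Juodakis and Marsland(2020)]{Juodakis}
Juodakis, J. and S. Marsland (2020). Epidemic changepoint detection in the presence of nuisance changes. arXiv:2008.08240.

\bibitem[Killick et~al.(2012)]{Killick}
Killick, R., P. Fearnhead, and I. A. Eckley (2012). Optimal detection of changepoints with a linear computational cost. \emph{Journal of the American Statistical Association} 107, 1590--1598.

\bibitem[Maidstone et~al.(2017)]{Maidstone}
Maidstone, R., T. Hocking, G. Rigaill, and P. Fearnhead (2017). On optimal multiple changepoint algorithms for large data. \emph{Statistics and Computing} 27, 519--533.

\bibitem[Mulmuley and Shah(2001)]{MS}
Mulmuley, K. and P. Shah (2001). A lower bound for the shortest path problem. \emph{Journal of Computer and System Sciences} 63, 253--267.

\bibitem[Nemirovsky and Yudin(1983)]{NY}
Nemirovsky, A. S. and D. B. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

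\bibitem[Nikolova et~al.(2006)]{Nikolova}
Nikolova, E., J. A. Kelner, M. Brand, and M. Mitzenmacher (2006). Stochastic shortest paths via quasi-convex maximization. In \emph{European Symposium on Algorithms}.

\bibitem[Runge et~al.(2025)]{Runge}
Runge, V., C. Truong, and S. Quern\'e (2025). DUST: a duality-based pruning method for exact multiple change-point detection. arXiv:2507.02467.

\bibitem[Zhao and Yau(2019)]{ZhaoYau}
Zhao, Z. and C. Y. Yau (2019). Alternating pruned dynamic programming for multiple epidemic change-point estimation. arXiv:1907.06810.

\end{thebibliography}

\section{Supplementary Material}

\subsection{Proof of Lemma \ref{lem:inlier}}

Suppose that $t\in O$ and $z=(x_t-\mu)^2/\sigma^2\leq1$. Making $t$ typical lowers the cost by
\[
1+\log\left(\gamma e^{\beta'}+e^{\beta'}z\right)-z\geq1+\log(1+2z)-z\geq1.
\]
The new cost would be less than $\C^*$, which is impossible. \hfill$\square$

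\subsection{Proof of Lemma \ref{lem:monomial}}

We cancel the unknown content of the register by taking differences, in the spirit of \citet{BenOr}. For $e\in\{a-1,a\}$,
\begin{equation}\label{eq:diff}
\frac1{a!}\sum_{I\subseteq\{1,\dots,e\}}(-1)^{e-|I|}\Big(\rho+\sum_{l\in I}y_l\Big)^a=
\begin{cases}
y_1\cdots y_a&e=a,\\
y_1\cdots y_{a-1}\left(\rho+\frac12\sum_{l<a}y_l\right)&e=a-1.
\end{cases}
\end{equation}
Indeed, the alternating sum retains exactly the monomials which contain every $y_l$.

Put $j=i_{a-1}$. Let $e=a$ if $i_a=j$, and $e=a-1$ otherwise, so that $i_1,\dots,i_e\leq j$. For each $I\subseteq\{1,\dots,e\}$, fix a prefix of $W_j$ whose net counts are the multiplicities of the levels among $(i_l)_{l\in I}$. Given a copy $W$ of $W_j$, let $\rho(W,I)$ be the register after this prefix, and put
\[
D(W)=\frac1{a!}\sum_I(-1)^{e-|I|}\rho(W,I)^a.
\]
Let $\rho$ be the register at either end of $W$. Each block of level $i$ in $W$ has a value within $\omega_j$ of $\bar b_i$, and the net counts of $W$ are zero. Hence $\rho(W,I)$ is within $\Lambda\omega_j$ of $\rho+\sum_{l\in I}\bar b_{i_l}$. Both numbers have modulus at most $2B\Lambda$. So $D(W)$ differs from (\ref{eq:diff}), evaluated at $y_l=\bar b_{i_l}$, by at most
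\[
\frac{2^e}{(a-1)!}(2B\Lambda)^{a-1}\Lambda\omega_j.
\]

\textbf{Case 1:} $i_a=j$. Take $X=D(W)$ for the first copy of $W_j$. The bound follows because $2^a/(a-1)!\leq4$.

\textbf{Case 2:} $i_a>j$. Each block $\alpha$ of level $i_a$ has a copy $W'$ of $W_j$ just before it and a copy $W''$ just after it. Put $X_\alpha=\pm(D(W'')-D(W'))$, using the sign of the block. Apply the estimate with $\rho$ the register at the start of $\alpha$ for $W'$, and at the end of $\alpha$ for $W''$. These registers differ by $\pm b_\alpha$, so
\[
\left|X_\alpha-\bar b_{i_1}\cdots\bar b_{i_{a-1}}b_\alpha\right|\leq4\Lambda(2B\Lambda)^{a-1}\omega_j.
\]
Let $X$ be the average of $X_\alpha$ over all blocks of level $i_a$.

In both cases the moduli of the coefficients sum to at most $2^a/a!\leq2$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:force}}

Let $\C(\tau,\theta)\leq\C^*+T^{-3}$. Put $E=\C(\tau,\theta)-n$ and $\kappa=h^2-1\in[2T^{-2},3T^{-2}]$.

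\textbf{Part 1: Two bounds on $E$.} A \emph{run} is a collective anomaly, a point anomaly, or a maximal interval of typical points. Typical runs have parameter $\theta$. A collective anomaly has its fitted mean and standard deviation as its parameter, the latter being one in Model 1. Consecutive observations differ by at least $1.9$, so $v(I)\geq\frac13\cdot\frac{1.9^2}{2}>\frac14$ whenever $|I|\geq2$. All standard deviations are therefore at least $1/2$.

The \emph{charge} of an observation $x$ under the parameter $(\mu,\sigma)$ is $\log\sigma^2+(x-\mu)^2/\sigma^2$. The charge of a point anomaly is its term in (\ref{eq:cost}) without $\beta'$. The cost is the sum of the charges and the penalties. Every charge is at least $-\log4$, by Lemma \ref{lem:inlier} in the case of point anomalies. The \emph{excess} of a set of observations is its total charge less its size.

A pair is \emph{intact} if it lies in one run, and \emph{broken} otherwise. A broken pair has excess at least $-5$. The two points of any pair differ by at least two. An intact pair with midpoint $m$ thus has excess at least $2D(m;\mu,\sigma)$, where
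\[
D(m;\mu,\sigma)=\left(\log\sigma^2+\sigma^{-2}-1\right)+(m-\mu)^2/\sigma^2\geq0.
\]
A collective anomaly breaks at most two pairs, and a point anomaly breaks one. Hence
\begin{equation}\label{eq:lower}
E\geq(\beta-10)K+(\beta'-5)|O|+2\sum_{\text{intact pairs}}D.
\end{equation}

For an upper bound, evaluate a canonical segmentation at the parameters $(m_t,1)$, $(\pm10,1)$ and $(0,1)$. Plateau pairs have excess zero. A gate point has excess $\kappa+O(\Delta)$ if it is anomalous, and $-1+O(\Delta)$ if it is typical. With $e_t=(2t+1)\kappa-1\leq-1/2$, we obtain
\begin{equation}\label{eq:upper}
E\leq(3T+1)\beta+\sum_{t=0}^Te_t+O(T^{-3})\leq(3T+1)\beta\leq4T^2.
\end{equation}

\textbf{Part 2: The parameters.} By (\ref{eq:lower}) and (\ref{eq:upper}), there are at most $T^2$ runs and at most $T^2$ broken pairs. Say that a run \emph{owns} a plateau if it contains at least $L/(2T^2)$ of its pairs. Every plateau has an owner. If the plateau has height $m$, the same bounds give $D(m;\mu,\sigma)\leq4T^{-12}$ for any owner. The parameter of the owner is then within $O(T^{-6})$ of $(m,1)$.

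Distinct heights differ by at least $2\Delta=2T^{-5}$, so one parameter can serve only one height. A run which owned two plateaus would own two consecutive plateaus, and these have different heights. Each run therefore owns at most one plateau.

There are $5T+1$ plateaus, and each non-zero height occurs at most $T$ times. If no typical run owned a plateau of height zero, typical runs would own at most $T$ plateaus, and so $K\geq4T+1$. This contradicts (\ref{eq:lower}) and (\ref{eq:upper}), since $(\beta-10)(4T+1)>(3T+1)\beta$. Hence $\theta=(0,1)+O(T^{-6})$. Choose one owner for each of the $3T+1$ plateaus of non-zero height. These owners are distinct collective anomalies, which we call \emph{principal}.

\textbf{Part 3: The boundaries.} Cut each plateau of non-zero height between two of its pairs which both lie in its principal anomaly. This divides the series into regions numbered $0,\dots,3T+1$, where region $t$ contains $G_t$ for $t\leq T$. Let $E_t$ be the excess of region $t$ plus the penalties of its non-principal anomalies. Then $E=(3T+1)\beta+\sum_tE_t$. Put $e_t=0$ for $t>T$. We claim that
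\begin{equation}\label{eq:region}
E_t\geq e_t-O(T\Delta),
\end{equation}
and that $\kappa$ can be added to the right side unless region $t$ is segmented canonically.

\textbf{Case 1:} The region contains a non-principal anomaly. Principal anomalies break at most two of its pairs. The argument for (\ref{eq:lower}) gives $E_t\geq90-10$, and the claim follows.

In the remaining cases, the region consists of a typical run $I$, possibly empty, between the ends of two principal anomalies. The first region has only the right-hand anomaly, and the last has only the left-hand one.

\textbf{Case 2:} $t\leq T$. The principal parameters are $(h,1)+O(\Delta)$. Suppose first that $I$ is charged under the parameter of the right-hand anomaly. Each gate point then has excess $\kappa+O(\Delta)$. Each plateau pair has non-negative excess, except possibly one whose excess is $O(\Delta)$. The total is at least $(2t+2)\kappa-O(T\Delta)=e_t+h^2-O(T\Delta)$. Charging $I$ under $\theta$ instead gives
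\[
E_t\geq e_t+h^2-O(T\Delta)+\sum_{s\in I}\left(2hx_s-h^2+O(\Delta)\right).
\]
A high point contributes at least $2.9$ to the sum, and a low point at least $-1.1$. The two kinds alternate, so the sum is non-negative unless $I$ is a single low point. If that point lies in a plateau, then $2hx_s=2h(h-1)+O(\Delta)\geq\kappa-O(\Delta)$. If it lies in the gate, then $2hx_s=O(\Delta)$ and the region is canonical. The claim holds in each event.

\textbf{Case 3:} $t>T$. The region contains only plateau pairs. Call a pair correct if it lies in the principal anomaly of its plateau or, for height zero, in $I$. A correct pair has non-negative excess. An incorrect pair is of one of two kinds. Either it contains a point at distance at least $7$ from the mean of its run, or it belongs to $\Pi_{T+1}$ and its high point is typical. That point has charge at least $4-o(1)$, and its partner has charge at least $-o(1)$. So an incorrect pair has excess at least one. The region is canonical exactly when all its pairs are correct, which proves the claim.

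If some region were not canonical, summing (\ref{eq:region}) would give $E\geq(3T+1)\beta+\sum_te_t+\kappa-O(T^{-3})$. As $\kappa\geq2T^{-2}$, this contradicts (\ref{eq:upper}). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:tune}}

We work on the cube $\|u\|_\infty\leq\Delta/2$. Let $I$ be a canonical anomaly containing $\Pi_t$, and put
\[
S=\sum_{s\in I}(x_s-m_t),\qquad Q=\sum_{s\in I}\left((x_s-m_t)^2-1\right),\qquad\ell=|I|.
\]
The plateau contributes nothing to $S$ or $Q$, so $S$, $Q$ and $\ell-2L$ are all $O(T)$. The segment cost is $\ell+Q-S^2/\ell$ in Model 1, and $\ell+\ell\log(1+Q/\ell-S^2/\ell^2)$ otherwise. With $\chi=0$ in Model 1 and $\chi=1$ otherwise, this gives
\begin{equation}\label{eq:expand}
c(I)=\sum_{s\in I}(x_s-m_t)^2-\frac{2S^2+\chi Q^2}{4L}+O(T^3/L^2).
\end{equation}
The derivative of $c(I)$ in $x_s$ is $2(x_s-\bar x_I)/v(I)^\chi=2(x_s-m_t)+O(T/L)$. So the difference between $c(I)$ and the sum in (\ref{eq:expand}) is $O(T^2/L)$, and has derivative $O(T/L)$ in each observation.

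\textbf{Part 1: Inequality (\ref{eq:monge}).} The gates are labelled in alternating directions. Raising either argument of $c_t$ by one therefore adds a low and a high gate point to $I$ if $t$ is odd, and removes two such points if $t$ is even. The contribution of these two points to $S$ is $2(h-m_t)+\xi+u$. This has the sign of $h-m_t$ and modulus at least $\Delta$. Their contribution to $Q$ is $2(h^2-1)+O(\Delta)>0$.

Denote these contributions at the two ends of $I$ by $(S',Q')$ and $(S'',Q'')$. The sums in (\ref{eq:expand}) cancel from the left side of (\ref{eq:monge}), which therefore equals
\[
\frac{2S'S''+\chi Q'Q''}{2L}+O(T^3/L^2)\geq T^{-26}-O(T^{-29}).
\]
So (\ref{eq:monge}) holds throughout the cube.

\textbf{Part 2: Choice of $u$.} Raise the label in gate $t$ from $j$ to $j+1$. The neighbouring anomaly of height $h-\Delta$ gains the points $\xi_{t,j}$ and $2h+u_{t,j}$. The one of height $h+\Delta$ loses $2h+u_{t,j}$ and $\xi_{t,j+1}$. The sums in (\ref{eq:expand}) thus contribute
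\[
(h-\Delta-\xi_{t,j})^2+(h+u_{t,j}+\Delta)^2-(h+u_{t,j}-\Delta)^2-(h+\Delta-\xi_{t,j+1})^2=4\Delta u_{t,j}+O(T^{-14})
\]
to $F_{t,j}(c)$, where the last term does not depend on $u$. Consequently,
\[
F_{t,j}(c)=4\Delta u_{t,j}+\Psi_{t,j}(u),\qquad\Psi_{t,j}(u)=O(T^{-14}).
\]
Each $\Psi_{t,j}$ depends on $O(T)$ coordinates of $u$, with derivative $O(T^{-15})$ in each. The map
\[
u\mapsto\frac{f-\Psi(u)}{4\Delta}
\]
therefore takes values of norm $O(T^{-9})$ and has Lipschitz constant $O(T^{-9})$ in the maximum norm. It is a contraction of the cube into itself, and its fixed point satisfies $F_{t,j}(c)=f_{t,j}$ for all $t,j$.

Starting from zero, $O(b)$ iterations carried out with $O(b+\log T)$ bits give this fixed point to $b$ bits. Each iteration uses $\poly(T)$ arithmetic operations and logarithms of numbers close to one. \hfill$\square$

\end{document}
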